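# Output entropy of multimode phase-covariant Gaussian channels with a quantum memory: the optimal linear bound, and the exact minimum for the quantum-limited amplifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ bosonic modes $A$ be correlated with a quantum memory $M$, and send each mode through the same Gaussian channel. We bound the joint entropy of the output and the memory in terms of $S(AM)$ and $S(M)$, assuming only that these are finite. For the quantum-limited amplifier and its complementary channel we determine the exact minimum for every $n$ and every pair of entropies. It is attained by Gaussian states. For every phase-covariant channel we prove that the thermal bound of De Palma, Trevisan and Giovannetti holds for $n$ modes with an extra term proportional to $S(M)$. The coefficient of this term is the best possible whenever $S(AM)>0$, and it is positive unless the channel is quantum-limited. The amplifier bound comes from an entropy functional that decreases under a gradual heterodyne measurement.

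## I. Introduction

An optical signal is often correlated with a system that does not travel with it, such as a stored half of an entangled state. Loss and amplification act on the signal as phase-covariant Gaussian channels [1]. We ask how small the joint entropy of the signal and the stored system can be after the transmission.

Without a memory, this is the constrained minimum output entropy (CMOE) problem. The unconstrained minimum is attained by the vacuum [2]. De Palma, Trevisan and Giovannetti proved that thermal states are optimal at fixed input entropy for one mode, first for pure loss [3] and then for all phase-covariant channels [4]. The central step in [4] is the quantum-limited amplifier.

For many modes, De Palma treated the entanglement-breaking channels [5]. The entropy photon-number inequality, conjectured in [6], was recently proved for finite-energy states [7], and it settles all thermal attenuators. Beigi and Mehrabi independently treated additive noise and a range of attenuators, and they point out that amplifiers do not follow directly from [7] (see [8]). None of these statements involves a memory.

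With a memory, the known bound is the conditional entropy power inequality of De Palma and Trevisan [9]. For the quantum-limited amplifier with gain $\kappa$ and output $B$ it reads
$$e^{S(B|M)/n}\ge\kappa\, e^{S(A|M)/n}+\kappa-1 .$$
It depends on the input only through $S(AM)-S(M)$, and it does not give the thermal bound when $M$ is trivial.

Here we keep the two entropies separate. Let $g(x)=(x+1)\ln(x+1)-x\ln x$. For any system $X$ put $\mathsf N(X)=g^{-1}(S(X)/n)$, where $n$ is always the number of modes of $A$. For the quantum-limited amplifier we prove
$$\mathsf N(BM)\ge\kappa\,\mathsf N(AM)+(\kappa-1)\big(\mathsf N(M)+1\big).\tag{1}$$
Equality is attained for all values of $S(AM)$ and $S(M)$. A trivial memory gives the multimode CMOE bound. Appending to $M$ an independent system of diverging entropy gives the conditional entropy power inequality displayed above.

For a general phase-covariant channel, which maps the thermal state with $x$ photons to the one with $\tau x+v$ photons, we prove
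$$S(BM)\ge n\,g(\tau N+v)+b\,S(M),\qquad b=\min\left\{\frac{v}{\tau N+v},\ \frac{v+1-\tau}{\tau N+v+1}\right\},\tag{2}$$
where $N=\mathsf N(AM)$ and $0/0$ is read as $0$. For $N>0$ the coefficient $b$ cannot be increased. The main theorem of [4] is the case of one mode and no memory.

The proof of (1) follows an explicit path from the input to a Gaussian optimizer. It builds on the Fisher information method of Stam and Blachman [10], brought to bosonic systems by König and Smith [11], and on the idea of conditioning on a gradually revealed Gaussian observation, as in Eldan's stochastic localization [12]. The proof of (2) adapts the variational strategy of [7] and uses an interpolation theorem from that paper.

Section II fixes the notation, and Section III contains the theorems and their proofs. The technical lemmas are in the Appendix.

## II. Bosonic Gaussian systems

The system $A$ has ladder operators $\hat a_1,\dots,\hat a_n$ and photon number $\hat N=\sum_i\hat a_i^\dagger\hat a_i$. *Finite energy* means $\operatorname{Tr}\rho\hat N<\infty$. All other systems have separable Hilbert spaces. The product thermal state $\omega_x$ with $x$ photons per mode has entropy $ng(x)$. We write
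$$\beta(x)=g'(x)=\ln\frac{x+1}{x}=\int_0^1\frac{dr}{x+r}.$$
The function $x\beta(x)$ is increasing, and $(x+1)\beta(x)$ is decreasing.

Channels act identically on each mode of $A$ and trivially on all other systems. Up to a phase rotation, a phase-covariant Gaussian channel is determined by its action on thermal states [1]:
$$\Phi_{\tau,v}(\omega_x)=\omega_{\tau x+v},\qquad \tau\ge0,\quad v\ge0,\quad w:=v+1-\tau\ge0 .$$
This family comprises the attenuators, the amplifiers and the additive-noise channels. The quantum-limited ones are the pure-loss channel $\mathcal E_\lambda=\Phi_{\lambda,0}$ and the amplifier $\mathcal A_\kappa=\Phi_{\kappa,\kappa-1}$, and
$$\Phi_{\tau,v}=\mathcal A_{v+1}\circ\mathcal E_{\tau/(v+1)}.\tag{3}$$

With $n$ idler modes $\hat e_i$, the amplifier has the isometric dilation
$$W_\kappa\psi=\kappa^{-(\hat N+n)/2}\,e^{\sqrt{\kappa-1}\sum_i\hat a_i^\dagger\hat e_i^\dagger}\,(\psi\otimes|0\rangle),\qquad \hat a_i^\dagger W_\kappa=\sqrt\kappa\,W_\kappa\hat a_i^\dagger .\tag{4}$$
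Keeping the idler defines the complementary channel $\tilde{\mathcal A}_\kappa$. The phase-contravariant channel sending $\omega_x$ to $\omega_{\tau x+v}$ exists for $v\ge\tau$ and equals
$$\tilde\Phi_{\tau,v}=\mathcal A_w\circ\tilde{\mathcal A}_{1+\tau/w}.\tag{5}$$
For finite-energy states, displacement covariance and the dilations give
$$\Phi_{\tau,v}([\hat a_i^\dagger,\sigma])=\sqrt\tau\,[\hat a_i^\dagger,\Phi_{\tau,v}(\sigma)],\qquad 
\sqrt\kappa\,\mathcal A_\kappa(\hat a_i^\dagger\sigma)=\hat a_i^\dagger\mathcal A_\kappa(\sigma),\qquad
\sqrt\lambda\,\mathcal E_\lambda(\sigma\hat a_i^\dagger)=\mathcal E_\lambda(\sigma)\hat a_i^\dagger .\tag{6}$$

For a positive trace-class operator $X$ put $\bar S(X)=(\operatorname{Tr}X)\,S(X/\operatorname{Tr}X)$. Let $Y$ be the outcome of a heterodyne measurement of $A$. With $|z\rangle$ the coherent states,
$$S(M|Y)=\int\bar S\big(\langle z|\rho_{AM}|z\rangle\big)\frac{d^{2n}z}{\pi^n}.$$
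If $R$ purifies $AM$, then $S(M|Y)=S(R|Y)$. By concavity, $S(M|Y)\le\min\{S(M),S(AM)\}$.

We will use a family of monotone metrics [13]. Let the state $\sigma$ have a complete eigenbasis $|j\rangle$ with eigenvalues $p_j\ge0$. For $0<r<1$ and trace-class $X$,
$$\|X\|_{\sigma,r}^2:=\sum_{j,k}\frac{|X_{jk}|^2}{rp_k+(1-r)p_j}
=\sup_{O}\Big\{2\operatorname{Re}\operatorname{Tr}O^\dagger X-r\operatorname{Tr}\sigma O^\dagger O-(1-r)\operatorname{Tr}\sigma OO^\dagger\Big\},\tag{7}$$
where $O$ ranges over bounded operators. By the Kadison–Schwarz inequality, this quantity does not increase when one channel is applied to both $X$ and $\sigma$. Moreover $\int_0^1\|X\|^2_{\sigma,r}\,dr=\sum|X_{jk}|^2/\ell(p_j,p_k)$, where $\ell(p,p')=(p-p')/(\ln p-\ln p')$ is the logarithmic mean.

For a finite-energy state $\sigma$ of $A$ and any other system, define
$$c_{jk}=\frac1n\sum_i\big|\langle j|\hat a_i^\dagger-\operatorname{Tr}\sigma\hat a_i^\dagger|k\rangle\big|^2,\qquad h_{jk}(r)=\frac{p_k-p_j}{rp_k+(1-r)p_j},$$
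omitting the pairs with $p_j=p_k=0$. Then put
$$V_\sigma=\sum_{j,k}c_{jk}p_k,\qquad H_\sigma(r)=\sum_{j,k}c_{jk}p_k\,h_{jk}(r),\qquad G_\sigma(r)=\frac1n\sum_i\big\|[\hat a_i^\dagger,\sigma]\big\|^2_{\sigma,r}.\tag{8}$$
These are finite, and $V_{\mathcal A_\kappa(\sigma)}=\kappa V_\sigma$. The commutation relation says that $\sum c_{jk}(p_k-p_j)=1$, hence
$$H_\sigma(r)=1+(1-r)\,G_\sigma(r)>1 .\tag{9}$$

## III. Gaussian optimization

We begin with the quantum-limited amplifier.

**Theorem 1 (quantum-limited amplifier with memory).** *Let $\kappa\ge1$, let $\rho$ be a state of $AM$ with $S(AM)$ and $S(M)$ finite, and let $BM$ be in the state $\mathcal A_\kappa(\rho)$. Then (1) holds. It also holds when $S(M|Y)$ is subtracted from each of the three entropies. For every pair of values of $S(AM)$ and $S(M)$, a Gaussian state attains equality in (1).*

*Proof.* We may assume $\kappa>1$. Fix $N,K>0$ and put
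$$d=N+K+1,\qquad N'=N+(\kappa-1)d,\qquad \alpha=\frac{\kappa\,\beta(N')}{\beta(N)},\qquad\gamma=\frac{(\kappa-1)\,\beta(N')}{\beta(K)},\qquad c=1-\alpha-\gamma .$$
Define
$$q(r)=\frac1{N'+r}-\frac{\alpha}{N+r}+\frac{\gamma}{K+1-r}.$$
Direct integration gives
$$\int_0^1q(r)\,dr=0,\qquad\int_0^1(N+r)\,q(r)\,dr=c .\tag{10}$$
Since $(N+r)q(r)$ is increasing, $q$ changes sign once, from negative to positive. Therefore
$$\int_0^1q(r)\varphi(r)\,dr\le0\quad\text{for every nonincreasing integrable }\varphi .\tag{11}$$
The choice $\varphi=-(N+r)$ shows that $c\ge0$.

We will prove the linear inequality
$$S(BM)\ge\alpha S(AM)+\gamma S(M)+c\,S(M|Y)+n\big[g(N')-\alpha g(N)-\gamma g(K)\big].\tag{12}$$
Choosing $ng(N)=S(AM)$ and $ng(K)=S(M)$ gives (1). Choosing $ng(N)=S(AM)-S(M|Y)$ and $ng(K)=S(M)-S(M|Y)$ gives the second claim. The values $N=0$ and $K=0$ are reached by a limit, since $\alpha,\gamma\le1$.

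*The path.* By Lemma 10 we may assume that $M$ is finite dimensional and that $\rho$ has bounded photon number. Let $\psi$ be a purification on $AMR$ with $R$ finite dimensional. Amplify $A$ with gain $1+u$ and heterodyne the idler. With a suitable scaling of the outcome $y\in\mathbb C^n$, the unnormalized conditional vector is
$$\psi_{u,y}=(1+u)^{-(\hat N+n)/2}\,e^{y\cdot\hat a^\dagger}\psi .\tag{13}$$
The outcome has law $\|\psi_{u,y}\|^2\mu_u(dy)$, where $\mu_u$ has density $(\pi u)^{-n}e^{-|y|^2/u}$. Write $\mathbb E$ for the average over the outcome, and $\rho^{AM}_{u,y}$, $\rho^{AR}_{u,y}$ for the normalized marginals. Set
$$t_0=1+(K+1)u,\qquad t_1=1+(N+1)u,\qquad t_2=\kappa+(N'+1)u,$$
$$\sigma_0=\mathcal A_{t_0/(1+u)}(\rho^{AR}_{u,y}),\qquad\sigma_1=\mathcal A_{t_1/(1+u)}(\rho^{AM}_{u,y}),\qquad\sigma_2=\mathcal A_{t_2/(1+u)}(\rho^{AM}_{u,y}),$$
and
$$F(u)=\mathbb E\big[S(\sigma_2)-\alpha S(\sigma_1)-\gamma S(\sigma_0)\big].$$
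Since $S(AR)=S(M)$, we have $F(0)=S(BM)-\alpha S(AM)-\gamma S(M)$. By Lemma 8, $F$ is continuous on $[0,\infty)$ and locally absolutely continuous for $u>0$, and
$$F(\infty)=n\big[g(N')-\alpha g(N)-\gamma g(K)\big]+c\,S(M|Y).$$
It therefore suffices to prove $F'\le0$.

*The derivative.* Let $T=1+d\,u$ and $f_l(r)=T\,H_{\sigma_l}(r)/t_l$. The number $m=TV_{\sigma_l}/t_l$ does not depend on $l$. Lemma 8, with $r$ replaced by $1-r$ in the term with $l=0$, gives
$$\frac Tn F'(u)=\mathbb E\left[\int_0^1\Big((N'+r)f_2(r)-\alpha(N+r)f_1(r)-\gamma(K+1-r)f_0(1-r)\Big)dr-c\,m\right].\tag{14}$$
We have $t_2-t_1=(\kappa-1)T$ and $t_1+t_0-(1+u)=T$. Lemmas 6 and 7 thus become
$$\frac1{f_2(r)}\ge\frac1{f_1(r)}+\kappa-1,\qquad\frac1{f_1(r)}+\frac1{f_0(1-r)}\le1 .$$
In particular $f_1>1$.

The function $f\mapsto f/(1+(\kappa-1)f)$ is concave, and $f\mapsto f/(f-1)$ is convex for $f>1$. Their tangents at $f_*=d/(N+r)>1$ give
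$$f_2(r)\le\frac d{N'+r}+\frac{(N+r)^2}{(N'+r)^2}\,(f_1-f_*),\qquad f_0(1-r)\ge\frac d{K+1-r}-\frac{(N+r)^2}{(K+1-r)^2}\,(f_1-f_*).$$
The integrand in (14) is then at most $c\,d+(f_1-f_*)(N+r)^2q$. By (10), $\int_0^1 f_*(N+r)^2q\,dr=c\,d$.

Now expand $f_1$ and $m$ with (8) for the state $\sigma_1$, and use (10) once more. The bracket in (14) is at most
$$\int_0^1f_1\,(N+r)^2q\,dr-c\,m=\frac T{t_1}\sum_{j,k}c_{jk}p_k\int_0^1q(r)\Big[(N+r)^2h_{jk}(r)-(N+r)\Big]dr .$$
The exchange of sum and integral is justified in Lemma 8. Since $h_{jk}'=-h_{jk}^2$,
$$\frac{d}{dr}\Big[(N+r)^2h_{jk}-(N+r)\Big]=-\big((N+r)h_{jk}-1\big)^2\le0 .$$
Every term is therefore nonpositive by (11), and (12) is proved.

*Equality.* Let $N,K\ge0$. Put $AM$ in $n$ two-mode squeezed vacua with $K$ photons per mode, and apply $\mathcal A_{d/(K+1)}$. Then $S(M)=ng(K)$. The entropy $S(AM)$ is that of the idler, which is thermal with $d-K-1=N$ photons per mode. After a further $\mathcal A_\kappa$, the same argument gives $S(BM)=ng(\kappa d-K-1)=ng(N')$. ∎

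For general channels we need the following result. It is the four-weight interpolation theorem of [7], specialized to one target space and unit prefactors. Put $\phi(\xi)=\xi/\sinh\xi$, with $\phi(0)=1$.

**Theorem 2 (interpolation [7]).** *Let $\mathcal H_0,\mathcal H_1$ be weighted $\ell^2$ spaces in which each coordinate $\nu$ has a weight $\ell_\nu>0$ and real parameters $\xi_\nu,\eta_\nu$. Let $\mathcal T\subset\mathcal H_0$ be a linear subspace that is invariant under multiplication by functions of $(\xi,\eta)$, and suppose that each of its elements is supported on finitely many values of $(\xi,\eta)$. Let $L:\mathcal T\to\mathcal H_1$ be linear. Suppose that*
$$\sum_\nu\ell_\nu\,\theta(\xi_\nu,\eta_\nu)\,|Z_\nu|^2\ \ge\ \sum_\nu\ell_\nu\,\theta(\xi_\nu,\eta_\nu)\,|(LZ)_\nu|^2\qquad\text{for all }Z\in\mathcal T$$
*holds for the four functions $\theta=\phi(\xi)e^{\pm\xi}$ and $\theta=\phi(\eta)e^{\pm\eta}$. Then it holds for $\theta=\phi(\xi)\phi(\eta)/\phi(\xi+\eta)$.*

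**Theorem 3 (phase-covariant channels with memory).** *Let $\rho$ be a state of $AM$ with $S(AM)$ and $S(M)$ finite, let $N=\mathsf N(AM)$, and let $BM$ be in the state $\Phi_{\tau,v}(\rho)$. Then (2) holds. For each fixed $N>0$, it fails if $b$ is replaced by any larger number. Moreover,*
$$\mathsf N(BM)\ge\tau\,\mathsf N(AM)+v\,\big(\mathsf N(M)+1\big).\tag{15}$$

*Proof.* For $\tau=0$, (2) is immediate and is an equality with $b=1$ when $v>0$; for $\tau=v=0$ see the remark after the proof. Let $\tau>0$ and write $\Phi=\Phi_{\tau,v}$. For an arbitrary $N>0$ let $b$ be as in (2), and put
$$N'=\tau N+v,\qquad\alpha=\frac{\tau\beta(N')}{\beta(N)},\qquad\vartheta=\frac{\alpha}{1-b}=\min\left\{\frac{N'\beta(N')}{N\beta(N)},\ \frac{(N'+1)\beta(N')}{(N+1)\beta(N)}\right\}\le1 .\tag{16}$$
We will prove
$$S(BM)\ge\alpha S(AM)+b\,S(M)+n\big[g(N')-\alpha g(N)\big].\tag{17}$$
Then (2) follows by taking $N=\mathsf N(AM)$, or $N\to0$ if $\rho$ is pure.

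By Lemma 10 it suffices to treat finite-dimensional $M$ and finite energy. By continuity in $v$ we may then assume $v,w>0$, so that $b>0$.

Fix $0<\gamma<b$ and $\varepsilon>0$ with $\alpha+\varepsilon\le\vartheta(1-\gamma)$. Put $D_x(\rho)=\beta(x)\operatorname{Tr}\rho\hat N-S(\rho)$ and
$$\begin{aligned}F(\rho)&=(\alpha+\varepsilon)D_N(\rho)-D_{N'}(\Phi(\rho))-\gamma S(M)\\&=S(BM)-\alpha S(AM)-\gamma S(M)+\varepsilon D_N(\rho)-nv\beta(N').\end{aligned}$$
The entropies grow at most logarithmically with the energy. Sets of bounded energy are compact, the entropies are continuous on them, and the energy is lower semicontinuous [1]. Hence $F$ has a minimizer $\rho$. Its first moments vanish, since otherwise a displacement would lower $F$. Let $\sigma=\Phi(\rho)$. We show that $\rho=\omega_N\otimes\rho_M$.

*Second variation.* Let $X$ be a traceless Hermitian matrix on the span of finitely many eigenvectors of $\rho$ with positive eigenvalues. Let $\chi_{AM},\chi_{BM},\chi_M$ be the Holevo informations of the equiprobable ensemble $\rho\pm tX$, of its image under $\Phi$, and of its marginal on $M$.

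Minimality gives $\chi_{BM}\le(\alpha+\varepsilon)\chi_{AM}+\gamma\chi_M$, and data processing gives $\chi_M\le\chi_{BM}$. So $\chi_{BM}\le\vartheta\chi_{AM}$.

Replace $S$ in $\chi_{BM}$ by the regularized entropy $S_\delta$ of the Appendix. This can only lower $\chi_{BM}$, because $S-S_\delta$ is concave. Expanding to order $t^2$ and letting $\delta\to0$ gives
$$\int_0^1\|\Phi(X)\|^2_{\sigma,r}\,dr\le\vartheta\int_0^1\|X\|^2_{\rho,r}\,dr .\tag{18}$$
Both sides are additive over the Hermitian and anti-Hermitian parts, so (18) extends to complex $X$.

In the rest of the proof, matrix elements and eigenvalues refer to the state named in the subscript, and sums run over its support. Put $\operatorname{Var}_\rho(O)=\sum\ell(p_j,p_k)|O_{jk}|^2$. Let $Z$ be bounded with $\operatorname{Tr}\sigma Z=0$, and let $O=\Phi^\dagger(Z)$. Choose
$$X_{jk}=\ell(p_j,p_k)(O_{jk}-o_J\delta_{jk})\qquad(j,k\le J),$$
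with the constant $o_J$ making $X$ traceless. Then $\operatorname{Tr}Z^\dagger\Phi(X)=\int_0^1\|X\|^2_{\rho,r}dr$. The Cauchy–Schwarz inequality and (18) bound this number by $\vartheta\operatorname{Var}_\sigma(Z)$. As $J$ exhausts the support, $o_J\to\operatorname{Tr}\rho O=0$, so
$$\operatorname{Var}_\rho(\Phi^\dagger(Z))\le\vartheta\operatorname{Var}_\sigma(Z).\tag{19}$$

*First variation.* Let $\Lambda^x_t=\Phi_{e^{-t},(1-e^{-t})x}$, so that $\Phi\circ\Lambda^N_t=\Lambda^{N'}_t\circ\Phi$. We use the operators $X_i^x$ and the entropy production $I_x$ of Lemma 9. That lemma and $F(\Lambda_t^N(\rho))\ge F(\rho)$ give
$$(\alpha+\varepsilon)\,I_N(\rho)\le I_{N'}(\sigma)<\infty .\tag{20}$$
By finiteness, $X_i^N(\rho)$ and $X_i^{N'}(\sigma)$ live on the supports of $\rho$ and $\sigma$.

*Interpolation.* Apply Theorem 2 to the matrices on the supports of $\sigma$ and $\rho$. The weights are $\ell(p_j,p_k)$ and $\xi=\frac12\ln(p_j/p_k)$. We take $\eta=\beta(N')/2$ for $\sigma$ and $\eta=\beta(N)/2$ for $\rho$.

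Let $\mathcal T$ consist of the finite matrices plus multiples of the support projector, subject to $\operatorname{Tr}\sigma Z=0$. It has the required invariance, because all diagonal entries have $\xi=0$. Let $L$ be $\Phi^\dagger$ followed by compression to the support of $\rho$.

Since $\ell(p_j,p_k)\phi(\xi)e^{\pm\xi}$ equals $p_j$ or $p_k$, two hypotheses follow from the Kadison–Schwarz inequality. At $\eta=\beta(x)/2$ the numbers $\phi(\eta)e^{\pm\eta}$ are $(x+1)\beta(x)$ and $x\beta(x)$, so the other two follow from (16) and (19). The conclusion is
$$\beta(N)\,Q^N_\rho(\Phi^\dagger(Z))\le\beta(N')\,Q^{N'}_\sigma(Z),\qquad Q^x_\rho(O):=\sum_{j,k}\ell\big(xp_k,(x+1)p_j\big)|O_{jk}|^2 .$$
Let $I_{N,i}(\rho)$ be the contribution of mode $i$ to $I_N(\rho)$. By Lemma 9(a) and the Cauchy–Schwarz inequality,
$$\big|\operatorname{Tr}Z^\dagger X_i^{N'}(\sigma)\big|^2=\tau\,\big|\operatorname{Tr}\Phi^\dagger(Z)^\dagger X_i^N(\rho)\big|^2\le\alpha\,I_{N,i}(\rho)\,Q^{N'}_\sigma(Z).$$
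The operator $X_i^{N'}(\sigma)$ is traceless, and centering $Z$ does not increase $Q_\sigma^{N'}(Z)$. So the resulting bound holds for every finite matrix $Z$. Optimizing over $Z$ and summing over $i$ gives $I_{N'}(\sigma)\le\alpha I_N(\rho)$. With (20), this forces $I_N(\rho)=0$.

Thus $N\hat a_i^\dagger\rho=(N+1)\rho\hat a_i^\dagger$ for all $i$. In the Fock basis of mode $i$ this reads
$$N\sqrt j\,\rho_{j-1,k}=(N+1)\sqrt{k+1}\,\rho_{j,k+1}.$$
The off-diagonal blocks vanish, and the diagonal ones form a geometric sequence. Hence $\rho=\omega_N\otimes\rho_M$.

On this state $S(BM)-\alpha S(AM)-\gamma S(M)+\varepsilon D_N$ equals
$$n\big[g(N')-\alpha g(N)\big]+\varepsilon n\big[N\beta(N)-g(N)\big]+(1-\alpha-\varepsilon-\gamma)S(M).$$
The last term is nonnegative, so the first two terms bound the same expression from below on every finite-energy state. Letting $\varepsilon\to0$ and then $\gamma\to b$ proves (17).

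*Optimality of $b$.* We take $n$ copies of a two-mode state with $\mathsf N(AM)=N$ and $\mathsf N(M)=K\to0$.

First, split a thermal mode with $N$ photons on a beamsplitter, sending $K$ photons to $M$. The two thermal occupations of the output satisfy $x_1+x_2=N'+O(K)$ and $x_1x_2=vK$.

Second, take the equality state of Theorem 1. It has $N+K$ photons in $A$ and squared pair correlation $dK$. The occupations of the output satisfy $x_1-x_2=N'+O(K)$ and
$$(x_1+1)x_2=\big(\tau(N+K)+v+1\big)K-\tau dK=wK .$$

As $K\to0$ we have $K/g(K)\to0$ and $g(sK)/g(K)\to s$. So $[S(BM)-ng(N')]/S(M)$ tends to $v/N'$ in the first example and to $w/(N'+1)$ in the second.

Finally, (2) for pure loss says $\mathsf N(BM)\ge\lambda\,\mathsf N(AM)$. Combining this with (3) and Theorem 1 gives (15). If the intermediate entropy is infinite, so is the final one, by (12). ∎

*Remark.* The optimality claims, here and in the abstract and introduction, have one exception: the constant channel $\tau=v=0$, which replaces the input by the vacuum. There $S(BM)=S(M)$, so the best coefficient is $1$, while the convention $0/0=0$ gives $b=0$.

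The contravariant channels follow from Theorem 1 by purification.

**Theorem 4 (phase-contravariant channels with memory).** *Let $S(AM)$ and $S(M)$ be finite, and let $BM$ be in the state $\tilde\Phi_{\tau,v}(\rho)$. Then*
$$\mathsf N(BM)\ge\tau\,\mathsf N(AM)+v+(2v+1-\tau)\,\mathsf N(M).$$
*In the quantum-limited case $v=\tau$, Gaussian states attain equality for every pair of input entropies.*

*Proof.* Let $R$ purify $AM$, and apply $W_\kappa$, with amplified output $C$ and idler $B$. Then $S(BM)=S(CR)$, $S(AR)=S(M)$ and $S(R)=S(AM)$. Theorem 1 with memory $R$ gives
$$\mathsf N(BM)\ge(\kappa-1)\big(\mathsf N(AM)+1\big)+\kappa\,\mathsf N(M),$$
together with the equality cases. This is the claim for $\tilde{\mathcal A}_\kappa$. The general case follows from (5) and another use of Theorem 1. ∎

The refined form of Theorem 1 limits how much two parties can know about one heterodyne outcome. Let $S_W(A)$ be the Wehrl entropy, that is, the entropy of $Y$ with respect to $d^{2n}z/\pi^n$.

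**Corollary 5.** *For every state of $AMR$ with $S(AM)$ and $S(M)$ finite,*
$$1+g^{-1}\!\left(\frac{I(Y;M)}n\right)+g^{-1}\!\left(\frac{I(Y;R)}n\right)\le\exp\left(\frac{S_W(A)}n-1\right).$$

For trivial $M$ and purifying $R$, this is De Palma's bound on the Wehrl entropy [14].

*Proof.* By data processing we may assume that $R$ purifies $AM$. Then $I(Y;R)=S(AM)-S(M|Y)$ and $I(Y;M)=S(M)-S(M|Y)$.

Apply Jensen's inequality for $-p\ln p$ to the vectors $|z\rangle\otimes\varphi$, with $\varphi$ in an eigenbasis of $\langle z|\mathcal A_\kappa(\rho)|z\rangle$. Since this operator equals $\kappa^{-n}\langle z/\sqrt\kappa|\rho|z/\sqrt\kappa\rangle$, we get
$$S(BM)\le S_W(A)+n\ln\kappa+S(M|Y).$$
Insert this in the refined form of (1), and let $\kappa\to\infty$ using $g(x)-\ln x\to1$. ∎

## IV. Conclusions

For any number of modes, Gaussian states minimize the joint output entropy of the quantum-limited amplifier and of its complementary channel when $S(AM)$ and $S(M)$ are fixed. For every phase-covariant channel that is not quantum-limited, a mixed memory strictly improves the thermal bound, and we have found the best linear form of this improvement. We have not determined the exact minimum as a function of both entropies for the other multimode channels.

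## Appendix

**Lemma 6 (Stam inequalities).** *Let $\sigma$ have finite energy and let $0<r<1$. Then*
$$\frac1{G_{\Phi_{\tau,v}(\sigma)}(r)}\ge\frac\tau{G_\sigma(r)}+(1-r)v+rw,\qquad\frac\kappa{H_{\mathcal A_\kappa(\sigma)}(r)}\ge\frac1{H_\sigma(r)}+\kappa-1 .$$

*Proof.* Let $\Theta$ be two-mode squeezing followed by the trace over the idler, so that $\sigma'=\mathcal A_\kappa(\sigma)=\Theta(\sigma\otimes|0\rangle\langle0|)$. Displacing either input displaces the output. Differentiating this relation gives, for real $s,s'$,
$$\Theta\Big(s\,[\hat a_i^\dagger,\sigma]\otimes|0\rangle\langle0|+s'\,\sigma\otimes|0\rangle\langle1_i|\Big)=\big(s\sqrt\kappa+s'\sqrt{\kappa-1}\big)[\hat a_i^\dagger,\sigma'].$$
The two summands have disjoint sets of matrix entries. Monotonicity of (7) yields
$$\big(s\sqrt\kappa+s'\sqrt{\kappa-1}\big)^2G_{\sigma'}\le s^2G_\sigma+\frac{s'^2}{1-r}.$$
With $s=\sqrt\kappa/G_\sigma$ and $s'=(1-r)\sqrt{\kappa-1}$ we get $1/G_{\sigma'}\ge\kappa/G_\sigma+(1-r)(\kappa-1)$. By (9), this is the second claim.

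For $\mathcal E_\lambda$, use the beamsplitter and $|1_i\rangle\langle0|$, whose squared norm is $1/r$. This gives $1/G_{\mathcal E_\lambda(\sigma)}\ge\lambda/G_\sigma+r(1-\lambda)$. The first claim follows from (3). ∎

**Lemma 7 (uncertainty relation).** *Let $\psi$ be a finite-energy pure state of $AMR$, and let $\kappa,\kappa'\ge1$. Then*
$$\frac{\kappa}{H_{\mathcal A_\kappa(\psi_{AM})}(r)}+\frac{\kappa'}{H_{\mathcal A_{\kappa'}(\psi_{AR})}(1-r)}\le\kappa+\kappa'-1 .$$

*Proof.* First let $\kappa=\kappa'=1$. For bounded operators $O_i$ on $M$, put $L_i=\hat a_i^\dagger-O_i$. In the eigenbasis of $\psi_{AM}$,
$$\sum_{j,k}\overline{(L_i)_{jk}}\,(\hat a_i^\dagger)_{jk}\,(p_k-p_j)=\langle[L_i^\dagger,\hat a_i^\dagger]\rangle=1 .$$
The Cauchy–Schwarz inequality gives
$$n\le G_{\psi_{AM}}(r)\sum_i\Big(r\|L_i\psi\|^2+(1-r)\|L_i^\dagger\psi\|^2\Big).$$
By (7), the infimum over $O_i$ of the $i$-th term is
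$$\|\hat a_i^\dagger\psi\|^2-(1-r)-\|X_i\|^2_{\psi_M,r},\qquad X_i=\operatorname{Tr}_{AR}\hat a_i^\dagger|\psi\rangle\langle\psi| .$$
Write $\psi=\sum_j\sqrt{q_j}\,|j\rangle_M|j\rangle_{AR}$ and complete the basis of $AR$. Then $(X_i)_{jk}=\sqrt{q_jq_k}\,\langle k|\hat a_i^\dagger|j\rangle$, and
$$\sum_i\Big(\|\hat a_i^\dagger\psi\|^2-\|X_i\|^2_{\psi_M,r}\Big)=\sum_{i,j,k}|\langle k|\hat a_i^\dagger|j\rangle|^2\,\frac{(1-r)\,q_j(q_j-q_k)}{rq_k+(1-r)q_j}=n(1-r)H_{\psi_{AR}}(1-r).$$
With (9) we obtain $\big(H_{\psi_{AM}}(r)-1\big)\big(H_{\psi_{AR}}(1-r)-1\big)\ge1$, which is the claim in this case.

In general put $T=\kappa+\kappa'-1$ and introduce two idlers $E,E'$. By (4),
$$\Psi:=T^{-(\hat N+n)/2}e^{\sum_i\hat a_i^\dagger\left(\sqrt{\kappa-1}\,\hat e_i^\dagger+\sqrt{\kappa'-1}\,\hat e_i'^\dagger\right)}(\psi\otimes|0,0\rangle)=W^{E'}_{T/\kappa}W^E_\kappa\psi=W^E_{T/\kappa'}W^{E'}_{\kappa'}\psi .$$
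So $\Psi_{AE'M}$ is the image of $\mathcal A_\kappa(\psi_{AM})$ under the isometry $W_{T/\kappa}$. This isometry preserves the eigenvalues and multiplies the matrix elements of $\hat a_i^\dagger$ by $\sqrt{T/\kappa}$. Hence $H_{\Psi_{AE'M}}=(T/\kappa)H_{\mathcal A_\kappa(\psi_{AM})}$, and likewise $H_{\Psi_{AER}}=(T/\kappa')H_{\mathcal A_{\kappa'}(\psi_{AR})}$. Apply the first case to $\Psi$, with memories $E'M$ and $ER$. ∎

To differentiate entropies we use, for $\delta>0$,
$$S_\delta(\sigma)=\operatorname{Tr}\big[\delta\ln\delta-(\sigma+\delta)\ln(\sigma+\delta)\big].$$
By the holomorphic functional calculus, $S_\delta$ is smooth in trace norm, with derivatives bounded uniformly over states. Along a traceless Hermitian $X$, its first derivative is $-\operatorname{Tr}X\ln(\sigma+\delta)$ and its second derivative is $-\sum|X_{jk}|^2/\ell(p_j+\delta,p_k+\delta)$. Also, $S-S_\delta$ is concave, and $S_\delta\uparrow S$ as $\delta\downarrow0$.

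**Lemma 8 (entropy along the path).** *Let $\psi$ have bounded photon number, with $M$ and $R$ finite dimensional. Fix $x>0$ and $t^0\ge1$. In the notation of (13), put*
$$t=t^0+(x+1)u,\qquad\sigma=\mathcal A_{t/(1+u)}(\rho^{AM}_{u,y}),\qquad\Sigma(u)=\mathbb E\,S(\sigma).$$
*Then $\Sigma$ is continuous on $[0,\infty)$ and $\Sigma(\infty)=ng(x)+S(M|Y)$. For $u>0$, the series (8) for $H_\sigma$ converges absolutely in $L^1(0,1)$, and $\Sigma$ is locally absolutely continuous with*
$$\Sigma'(u)=\frac nt\,\mathbb E\left[\int_0^1(x+r)H_\sigma(r)\,dr-V_\sigma\right].$$
*The same holds with $R$ in place of $M$.*

*Proof.* Write $\psi=P(\hat a^\dagger)|0\rangle$, where $P$ is a polynomial with values in the Hilbert space of $MR$. Let $s=u/(1+u)$ and $z=\bar y/(1+u)$. Up to a displacement,
$$\psi_{u,y}=(1+u)^{-n/2}\,e^{|y|^2/(2+2u)}\,P\big(z+\sqrt{1-s}\,\hat a^\dagger\big)|0\rangle .\tag{21}$$
The squared prefactor turns $\mu_u(dy)$ into $\mu_s(dz)$. The remaining vector has bounded photon number and is polynomial in $z$. The gain is $t/(1+u)=(1-s)t^0+s(x+1)$. By dominated convergence, $\Sigma$ is continuous in $s\in[0,1]$.

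At $s=1$ the vector is $|0\rangle\otimes P(z)$, with weight $e^{-|z|^2}d^{2n}z/\pi^n$. This is the vacuum times the conditional state after a heterodyne measurement, which gives $\Sigma(\infty)$.

For the derivative, regard $u>0$ and $t>1+u$ as independent variables. With $\mathcal Z(X)=\sum_i\hat a_i^\dagger X\hat a_i$, the unnormalized version of $\sigma$ is
$$\varrho=t^{-(\hat N+n)/2}\,e^{(t-1-u)\mathcal Z}\big(e^{y\cdot\hat a^\dagger}\psi_{AM}\,e^{\bar y\cdot\hat a}\big)\,t^{-(\hat N+n)/2}.$$
Therefore
$$\partial_{y_i}\varrho=\frac{\hat a_i^\dagger\varrho}{\sqrt t},\qquad\partial_u\varrho=-\sum_i\partial_{y_i}\partial_{\bar y_i}\varrho,\qquad t\,\partial_t\varrho=\mathcal Z(\varrho)-\tfrac12\{\hat N+n,\varrho\}.$$
By (21), the trace norms of these operators and the photon number moments of $\varrho$ are bounded by a polynomial in $y$ times $e^{|y|^2/(1+u)}$, locally uniformly in $(u,t)$. Such bounds are integrable against $\mu_u$.

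We may thus differentiate $\Sigma_\delta=\int(\operatorname{Tr}\varrho)\,S_\delta(\sigma)\,d\mu_u$ under the integral, and integrate by parts with $\partial_u\mu_u=\sum_i\partial_{y_i}\partial_{\bar y_i}\mu_u$. In $\partial_u\Sigma_\delta$ the first-derivative terms cancel. What remains is the second derivative of $S_\delta$ along $t^{-1/2}(\hat a_i^\dagger-\operatorname{Tr}\sigma\hat a_i^\dagger)\sigma$ and its adjoint. Adding $(x+1)\partial_t\Sigma_\delta$ gives
$$\frac{d\Sigma_\delta}{du}=\frac nt\,\mathbb E\sum_{j,k}c_{jk}p_k\left[(x+1)\ln\frac{p_k+\delta}{p_j+\delta}-\frac{p_k}{\ell(p_j+\delta,p_k+\delta)}\right].\tag{22}$$

We have $\ln(p_k/p_j)=\int_0^1h_{jk}\,dr$ and $p_k/\ell(p_j,p_k)=1+\int_0^1(1-r)h_{jk}\,dr$. So the bracket tends to $\int_0^1(x+r)h_{jk}\,dr-1$ as $\delta\to0$, and its modulus is at most $1+(x+2)\int_0^1|h_{jk}|\,dr$.

Since $p_k\ln(p_j/p_k)\le p_j$, the terms with $h_{jk}<0$ contribute at most $V_\sigma$ in modulus. Together with Lemma 6, this gives
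$$\sum_{j,k}c_{jk}p_k\int_0^1|h_{jk}|\,dr\le\int_0^1H_\sigma\,dr+2V_\sigma\le\frac t{t-1-u}+2V_\sigma .$$
Finally, $\mathbb E\,V_\sigma$ is locally bounded. Integrate (22) over a compact subinterval of $(0,\infty)$ and let $\delta\to0$ by dominated convergence. ∎

**Lemma 9 (entropy production).** *For $x>0$ and a finite-energy state $\sigma$ of $AM$, with $M$ finite dimensional, put*
$$X_i^x(\sigma)=x\,\hat a_i^\dagger\sigma-(x+1)\,\sigma\hat a_i^\dagger,\qquad I_x(\sigma)=\sum_{i,j,k}\frac{|X_i^x(\sigma)_{jk}|^2}{\ell\big(xp_k,(x+1)p_j\big)}\in[0,\infty].$$
*Then:*

*(a) $\sqrt\tau\,\Phi_{\tau,v}(X_i^x(\sigma))=X_i^{\tau x+v}(\Phi_{\tau,v}(\sigma))$.*

*(b) The right derivative of $D_x(\Lambda^x_t(\sigma))$ at $t=0$ is $-I_x(\sigma)$.*

*(c) If $v,w>0$, then $I_x(\Phi_{\tau,v}(\sigma))<\infty$.*

*Proof.* (a) We have $X_i^x=(x+1)[\hat a_i^\dagger,\sigma]-\hat a_i^\dagger\sigma=x[\hat a_i^\dagger,\sigma]-\sigma\hat a_i^\dagger$. Apply (6) to the two factors in (3).

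(b) Let $\sigma_t=\Lambda_t^x(\sigma)$. The generator has jump operators $\sqrt x\,\hat a_i^\dagger$ and $\sqrt{x+1}\,\hat a_i$. If $\sigma$ has bounded photon number, then
$$S_\delta(\sigma_t)-S_\delta(\sigma)=\int_0^t\sum_{i,j,k}|(\hat a_i^\dagger)_{jk}|^2\big(xp_k-(x+1)p_j\big)\ln\frac{p_k+\delta}{p_j+\delta}\,ds,$$
where the spectral data are those of $\sigma_s$.

This identity extends to finite energy by truncating the photon number. Indeed, the evolved truncations converge in trace norm and in energy. So $(\hat N+1)^{1/2}\sigma_s^{1/2}$ converges in Hilbert–Schmidt norm and $\ln(\sigma_s+\delta)$ in operator norm, with bounds uniform in $s$.

Now let $\delta\downarrow0$ separately in the terms with $xp_k$ and with $(x+1)p_j$. The positive parts increase. The negative parts are dominated, by $p\ln(p'/p)\le p'$ and finiteness of the energy. The derivative of the energy is the same sum without the logarithm. Hence
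$$D_x(\sigma)-D_x(\sigma_t)=\int_0^tI_x(\sigma_s)\,ds .$$

It remains to see that $I_x(\sigma_s)\to I_x(\sigma)$ as $s\downarrow0$. The contribution of each mode to $I_x$ is the integral over $r$ of the supremum in (7), with $r$ and $1-r$ replaced by $rx$ and $(1-r)(x+1)$. It is therefore monotone under channels, and lower semicontinuous in the pair $(X_i^x,\sigma)$. By (a), $X_i^x(\sigma_s)=e^{-s/2}\Lambda_s^x(X_i^x(\sigma))$. Monotonicity gives $I_x(\sigma_s)\le I_x(\sigma)$, and lower semicontinuity gives the limit.

(c) Each term of $I_x$ is $|(\hat a_i^\dagger)_{jk}|^2$ times
$$\big(xp_k-(x+1)p_j\big)\Big(\ln\frac{p_k}{p_j}-\beta(x)\Big)\le(x+1)(p_k-p_j)\ln\frac{p_k}{p_j}+\big(1+(x+1)\beta(x)\big)p_j .$$
So $I_x$ is at most $(x+1)n\int_0^1G\,dr$ plus a multiple of the energy. At the output of the channel, $G\le1/\min\{v,w\}$ by Lemma 6. ∎

**Lemma 10 (approximation).** *Suppose that (12) holds for all $\kappa>1$, or that (17) holds for all channels with $\tau>0$, whenever $M$ is finite dimensional and the photon number is bounded. Then the same inequality holds for all states, with entropies in $[0,\infty]$.*

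*Proof.* The entropies on the right-hand sides have nonnegative coefficients and are lower semicontinuous. For $S(M|Y)$ this follows from Fatou's lemma. The coefficients and constants are continuous in the channel parameters. We remove the restrictions in three steps.

First, let $M$ be finite dimensional and $\rho$ have finite energy. Truncate the photon number. The output energies stay bounded, so the output entropies converge, and the inequality passes to the limit.

Next, drop the energy assumption. Both sides agree for the identity channel. Any other $\Phi$ can be written, for small $s>0$, as $\Phi_s\circ\mathcal E_{1-s}$ if $w>0$, or as $\Phi_s\circ\mathcal A_{1+s}$ if $w=0$. Here $\Phi_s$ belongs to the same family and its parameters tend to those of $\Phi$. The channels $\mathcal E_{1-s}$ and $\mathcal A_{1+s}$ have the form $\int k_{s,\zeta}\,\rho\,k_{s,\zeta}^\dagger\,\mu_1(d\zeta)$, with
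$$k_{s,\zeta}=(1-s)^{\hat N/2}e^{\sqrt s\,\zeta\cdot\hat a}\qquad\text{and}\qquad k_{s,\zeta}=(1+s)^{-(\hat N+n)/2}e^{\sqrt s\,\zeta\cdot\hat a^\dagger},$$
respectively. These operators have norm at most $e^{|\zeta|^2/2}$ and tend strongly to the identity as $s\to0$. Also $\hat N^{1/2}k_{s,\zeta}$ is bounded, so each $k_{s,\zeta}\rho k_{s,\zeta}^\dagger$ has finite energy. By concavity,
$$S(\Phi(\rho))\ge\int\bar S\big(\Phi_s(k_{s,\zeta}\,\rho\,k_{s,\zeta}^\dagger)\big)\,\mu_1(d\zeta).$$
Apply the first step to the integrand, and let $s\to0$ using Fatou's lemma.

Finally, let finite-rank projectors $\Pi$ increase to the identity of $M$. Compression by $\Pi$ commutes with $\Phi$. For $X\ge0$, the operator $\Pi X\Pi$ has the nonzero spectrum of $X^{1/2}\Pi X^{1/2}\le X$, so $\bar S(\Pi X\Pi)\le\bar S(X)$. Apply the second step to $\Pi\rho\Pi$ and pass to the limit. ∎
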